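\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\small

\title{\bf Economic cap coverings and the extension complexity\\ of lattice and random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
The extension complexity of a polytope $P$ is the least number of facets of a polytope that can be mapped affinely onto $P$. Fix $n\gr2$ and put $\theta=(n-1)/(n+1)$. We prove that the largest extension complexity of a full-dimensional lattice polytope in $\mathbb R^n$ of volume at most $v$, where $v\gr2$, is of order
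$$\sqrt{v^{\theta}/\log v},$$
with constants depending only on $n$. The largest number of vertices is of order $v^\theta$. We also prove that the convex hull of $N$ independent points from any full-dimensional log-concave probability measure on $\mathbb R^n$ has extension complexity $O_n(N^{\theta/2})$ with probability at least $1-1/N$. For the uniform measure on a fixed convex body, the expected extension complexity has this order exactly when the body has positive affine surface area. The proofs turn economic cap coverings into extended formulations.
\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper concerns the number of linear inequalities needed to describe a polytope in $\mathbb R^n$ when auxiliary variables are allowed. We find the order of the worst case for lattice polytopes of given volume and for random polytopes generated by log-concave measures. The corresponding question for vertices has a classical answer, which we recall first.

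The dimension $n\gr2$ is fixed and $\theta=(n-1)/(n+1)$. The notation $a\lesssim b$ means that $a\ls C_nb$ for a constant depending only on $n$, and $a\approx b$ means $a\lesssim b\lesssim a$. The number of vertices of $P$ is $f_0(P)$, and a lattice polytope is one with vertices in $\mathbb Z^n$. Andrews~\cite{Andrews} proved the following estimate, whose order is best possible.

\begin{theorem}\label{th:andrews}
Every full-dimensional lattice polytope $P$ in $\mathbb R^n$ satisfies $f_0(P)\lesssim\vol_n(P)^\theta$.
\end{theorem}

The same exponent governs random polytopes. Let $P_N$ be the convex hull of $N$ independent points with law $\mu$, and let $w_\mu(t)$ be the measure of the wet part, the union of all closed half-spaces of measure at most $t$. When $\mu$ is uniform on a convex body, the economic cap covering theorem of B\'ar\'any and Larman~\cite{BL88} gives, for $N$ large in terms of $n$,
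\begin{equation}\label{eq:vertices}
\mathbb Ef_0(P_N)\approx Nw_\mu(1/N)\lesssim N^\theta.
\end{equation}
Pafis~\cite{Pafis-caps} extended the covering theorem and the upper bound on $w_\mu$ to log-concave measures. By~\cite{GP,Pafis-random}, all of \eqref{eq:vertices} holds in that class.

The extension complexity $\xc(P)$ is the least number of facets of a polytope having $P$ as an affine image. Its study goes back to Yannakakis~\cite{Yannakakis}. It never exceeds $f_0(P)$, and symmetry can make it far smaller: a regular $m$-gon has extension complexity $O(\log m)$~\cite{BTN,FRT}. Without symmetry, square roots appear as lower bounds. Fiorini, Rothvo\ss{} and Tiwary~\cite{FRT} found $m$-gons in an $O(m)\times O(m^2)$ integer grid with extension complexity $\Omega(\sqrt{m/\log m})$, and generic polytopes satisfy $\xc(P)\gtrsim\sqrt{f_0(P)}$~\cite{FRT,Padrol}.

Upper bounds are scarcer. Shitov~\cite{Shitov} proved $\xc(P)=O(f_0(P)^{2/3})$ for polygons. Kwan, Sauermann and Zhao~\cite{KSZ} reached the square root for cyclic polygons and for random polytopes in a Euclidean ball or on a sphere. For results on two relaxations of extension complexity, see \cite{HT} and \cite{BHKL}. For lattice polytopes in dimension $n\gr3$ we know of no published improvement on the exponent supplied by Theorem~\ref{th:andrews}.

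\medskip

\noindent\textbf{Main results.} Our first theorem is the analogue of Andrews' theorem for extension complexity.

\begin{theorem}\label{th:lattice}
For every $v\gr2$,
$$\max_P\,\xc(P)\approx\sqrt{\frac{v^\theta}{\log v}},$$
where $P$ ranges over the full-dimensional lattice polytopes in $\mathbb R^n$ with $\vol_n(P)\ls v$.
\end{theorem}

We prove this in Section~\ref{sec:lattice}. The lower bound is the counting argument of \cite{Rothvoss,FRT}, and the upper bound is new. In the plane it improves the bound $v^{2/9}$, which follows from \cite{Shitov}, to $v^{1/6}/\sqrt{\log v}$. In particular, the lower bound of Fiorini, Rothvo\ss{} and Tiwary is sharp for polygons in their grid, logarithm included.

For random polytopes there is no logarithm.

\begin{theorem}\label{th:random}
Let $\mu$ be a full-dimensional log-concave probability measure on $\mathbb R^n$ and let $N\gr n+1$. With probability at least $1-1/N$,
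$$\xc(P_N)\lesssim N^{\theta/2}.$$
Moreover, if $\omega=N^{-\theta}\,\mathbb Ef_0(P_N)$, then
\begin{equation}\label{eq:random-mean}
\omega N^{\theta/2}\lesssim\mathbb E\xc(P_N)\lesssim\omega^{\gamma}N^{\theta/2},
\end{equation}
where $\gamma\in(0,1/2)$ depends only on $n$.
\end{theorem}

By \eqref{eq:vertices}, $\omega\approx N^{2/(n+1)}w_\mu(1/N)$ for large $N$. Thus the expected extension complexity has the largest possible order precisely when the wet part does. For convex bodies this criterion takes a familiar form.

\begin{corollary}\label{cor:body}
Let $\mu$ be uniform on a convex body $K$ in $\mathbb R^n$. If $K$ has positive affine surface area, then $N^{-\theta/2}\,\mathbb E\xc(P_N)$ stays between two positive constants, depending on $K$, as $N\to\infty$. Otherwise it tends to zero.
\end{corollary}

Both statements are proved in Section~\ref{sec:random}. No smoothness is assumed; the order for the ball was found in \cite{KSZ}. The two theorems rest on a deterministic principle: a bound of Andrews type, valid for all subsets of the vertices, forces a square-root saving.

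\begin{theorem}\label{th:square-root}
Let $P$ be a full-dimensional polytope in $\mathbb R^n$ and let $A\gr1$. Assume that every set $W$ of vertices of $P$ that affinely spans $\mathbb R^n$ satisfies
\begin{equation}\label{eq:density}
\#W\ls A\left(\frac{\vol_n(\conv W)}{\vol_n(P)}\right)^{\theta}+A^{1/4}.
\end{equation}
Then, with $\gamma\in(0,1/2)$ depending only on $n$,
$$\xc(P)\lesssim\sqrt A\,\bigl(f_0(P)/A\bigr)^{\gamma}\lesssim\sqrt A.$$
\end{theorem}

The approach was suggested by two results of \cite{Pafis-caps}: the containment covering, which places every small half-space inside one of a few small sets, and the relative wet-part estimate, obtained by applying the absolute estimate inside each covering cap. For a polytope satisfying \eqref{eq:density}, this two-scale picture consists of $t^{-\theta}$ caps of relative volume $t$ with $At^\theta$ vertices in each. The number of vertices is bounded by the product of these quantities. We show that an extended formulation pays only for their sum.

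For the ball, a two-scale construction of this kind is due to Kwan, Sauermann and Zhao~\cite{KSZ}, building on \cite{Shitov}. It uses a covering by congruent caps of bounded overlap. In a general convex body the overlap is unbounded. We reduce its cost to a logarithm by means of superimposed codes, in the spirit of Kautz and Singleton~\cite{KS}, and remove that logarithm by showing that few caps are far from round. The further saving of $\sqrt{\log v}$ in Theorem~\ref{th:lattice} adapts Lupanov's idea~\cite{Lupanov} of tabulating all small configurations once.

Section~\ref{sec:lifting} contains the extended formulation and the two lower bounds. The covering estimates are in Section~\ref{sec:caps}, and Theorem~\ref{th:square-root} is deduced from them in Section~\ref{sec:square-root}. The last two sections treat lattice and random polytopes.

\section{Notation and extended formulations}\label{sec:lifting}

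The Euclidean unit ball is $B_2^n$, and $\mu_K$ is the uniform probability measure on a convex body $K$. A subset of $\mathbb R^n$ is \emph{flat} if it lies in a hyperplane, and \emph{spanning} otherwise.

For a polyhedron $Q$, let $\xc(Q)$ be the least number of inequalities in a system of linear equations and inequalities whose solution set maps affinely onto $Q$. For polytopes of positive dimension this agrees with the earlier definition (see \cite{Yannakakis,FKPT}). For polyhedra $Q_j$ and polytopes $P_j$ we have
\begin{equation}\label{eq:operations}
\xc\Bigl(\bigcap_jQ_j\Bigr)\ls\sum_j\xc(Q_j),\qquad \xc\Bigl(\conv\bigcup_jP_j\Bigr)\ls\sum_j\bigl(\xc(P_j)+1\bigr).
\end{equation}
The first inequality is immediate and the second is due to Balas~\cite{Balas}.

\begin{lemma}\label{lem:code}
Let $D,M$ be positive integers. Let $U_1,\ldots,U_J$ be subsets of a finite set $U$, each of size at most $D$, such that every element lies in at most $M$ of them. There are maps $h_1,\ldots,h_L$ from $U$ to a finite alphabet $\mathcal A$, with $L\cdot\#\mathcal A\lesssim D\log(2M)$, such that whenever $p\in U_i$,
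\begin{equation}\label{eq:isolated}
h_l(p)\notin h_l(U_i\setminus\{p\})
\end{equation}
for at least $L/2$ indices $l$.
\end{lemma}

\begin{proof}
Put $L=\lceil\log_4(256eM^3)\rceil$. Suppose first that $D\ls16M$. Take $\#\mathcal A=64D$ and choose all values $h_l(p)$ independently and uniformly. A given pair $(i,p)$ fails with probability at most $2^L64^{-L/2}=4^{-L}$. This event depends only on the values on $U_i$, which enter at most $D^2M$ such events. Since $e4^{-L}D^2M\ls1$, the Lov\'asz local lemma~\cite{AS} gives a choice with no failure.

Now let $D>16M$. The Beck--Fiala theorem~\cite{BF} splits $U$ into two parts, each containing at most $\#U_i/2+M$ elements of every $U_i$. Iterate $k$ times, where $4M<2^{-k}D\ls8M$. We obtain $2^k<D/(4M)$ parts, each meeting every $U_i$ in at most $2^{-k}D+2M\ls10M$ elements. Apply the first case to each part, using disjoint alphabets.
\end{proof}

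In the next proposition the points of $U$ need not be distinct, and each carries a label $c$. We write $U^c$ for the points with label $c$, and $e_c$ for the corresponding coordinate vector.

\begin{proposition}\label{prop:lifting}
Let $U$ be a finite labelled family of points in $\mathbb R^d$. Let $\mathcal G_1,\ldots,\mathcal G_J$ be non-empty sets of affine functions such that
$$0<1+g\ls\kappa(1+g')\quad\text{on }U\qquad(g,g'\in\mathcal G_i).$$
Put $U_i=\{p\in U:g(p)<9\text{ for some }g\in\mathcal G_i\}$. Assume that $\#(U_i\cap U^c)\ls D_c$ for all $i,c$, and that every point lies in at most $M$ of the sets $U_i$, where $D_c,M\gr1$. Then there is a polyhedron $R$ with
$$\xc(R)\ls C_{d,\kappa}\Bigl(J+\log(2M)\sum_cD_c\Bigr)$$
that contains $(p,e_c)$ whenever $p\in U^c$, and such that every $(x,\lambda)\in R$ satisfies $\lambda\gr0$, $\sum_c\lambda_c=1$ and
\begin{equation}\label{eq:sound}
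g(x)\gr\sum_c\lambda_c\sum_{p\in U^c}\min\{g(p),0\}\qquad(g\in\mathcal G_1\cup\dots\cup\mathcal G_J).
\end{equation}
\end{proposition}

When there is a single label and all the functions are non-negative on $U$, this gives a polyhedron that contains $U$ and on which they are all non-negative. Labels will be needed only in Section~\ref{sec:lattice}.

\begin{proof}
We restrict $x$ to the affine hull of $U$. For each label $c$ apply Lemma~\ref{lem:code} to the sets $U_i\cap U^c$, and introduce variables $y_{c,l,a}$, with $a$ in the alphabet of $c$, subject to
$$y_{c,l,a}\gr0,\qquad\sum_ay_{c,l,a}=\lambda_c,\qquad\sum_c\lambda_c=1.$$
For $p\in U_i\cap U^c$, let $Y_{i,p}$ be the average of $y_{c,l,h_l(p)}$ over the indices $l$ satisfying \eqref{eq:isolated}. Then $0\ls Y_{i,p}\ls\lambda_c$.

A point $p'\in U^c$ has a canonical lift: set $x=p'$, $\lambda=e_c$, $y_{c,l,h_l(p')}=1$ for all $l$, and all other $y$ equal to zero. At this lift $\sum_{p\in U_i}Y_{i,p}\ls2$, since for each $l$ at most one point satisfying \eqref{eq:isolated} shares the letter of $p'$. If $p'\in U_i$, then $Y_{i,p'}=1$ and all other $Y_{i,p}$ vanish.

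Every $g_0\in\mathcal G_i$ defines a norm $\|a\|_{g_0}=\max_U|a|/(1+g_0)$ on the space of affine functions on the affine hull of $U$. These norms are $\kappa$-equivalent, and $\mathcal G_i$ has diameter at most $\kappa$ in each. Hence $\mathcal G_i$ splits into a number of parts bounded in terms of $d$ and $\kappa$, each having a member $g_0$ with $\|g-g_0\|_{g_0}\ls1/(2d+2)$ for all its members $g$. Fix such a part, and let $(a_j)$ be an Auerbach basis for $\|\cdot\|_{g_0}$. The part lies in the convex hull of the at most $2d+2$ functions $\varphi=g_0\pm a_j/2$. For each of them we impose
\begin{equation}\label{eq:constraint}
\varphi(x)\gr\sum_{p\in U:\ g_0(p)<1}\varphi(p)Y_{i,p}.
\end{equation}
Let $R$ be the projection of the solution set to the variables $(x,\lambda)$. The number of inequalities is as claimed. Since \eqref{eq:constraint} is linear in $\varphi$, it holds for every $g$ in the part, and \eqref{eq:sound} follows from $0\ls Y_{i,p}\ls\lambda_c$.

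It remains to check \eqref{eq:constraint} at the canonical lift of $p'$. On $U$ we have $(g_0-1)/2\ls\varphi\ls(3g_0+1)/2$. If $g_0(p')<1$, the two sides are equal. If $p'\in U_i$ and $g_0(p')\gr1$, the left side is non-negative and the right side is zero. If $p'\notin U_i$, then $\varphi(p')\gr4$, whereas on the right $\varphi(p)\ls2$ and $\sum_pY_{i,p}\ls2$.
\end{proof}

The following lower bounds are essentially those of \cite{FRT,Padrol,Rothvoss}. We prove them in the form we need.

\begin{lemma}\label{lem:lower}
{\rm(i)} If the vertex coordinates of a full-dimensional polytope $P\subseteq\mathbb R^n$ are algebraically independent over $\mathbb Q$, then $\xc(P)\gtrsim\sqrt{f_0(P)}$.

{\rm(ii)} Let $r\gr2$ and $0<\varepsilon\ls1/2$. A family of full-dimensional polytopes in $B_2^n$, with extension complexity at most $r$ and mutual Hausdorff distances at least $\varepsilon$, has at most $(r/\varepsilon)^{C_nr^2}$ members.
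\end{lemma}

\begin{proof}
Let $P$ be an affine image of a polytope $R$ with $s\ls r$ facets. Embed $R$ in $[0,1]^s$ by its facet slacks, each scaled to have maximum $1$. The average of $s$ maximizers has all coordinates at least $1/s$. Taking it as the origin, and choosing orthonormal coordinates in the affine hull, we get
$$r^{-1}B_2^k\subseteq R=\{y:\ip{a_j}{y}\ls1,\ j\ls s\}\subseteq\sqrt r\,B_2^k,\qquad P=x_0+TR,$$
with $n\ls k\ls r$ and $\|a_j\|_2\ls r$. This description has at most $3r^2$ real parameters. The vertex coordinates of $P$ lie in the field that they generate, which proves (i).

If $P\subseteq B_2^n$, then $\|x_0\|_2\ls1$ and $\|T\|\ls r$. If two such descriptions have the same $k,s$ and their parameters differ by at most $\eta\ls1$, then $R\subseteq(1+\eta r)R'$ and conversely, so the images are at Hausdorff distance $\lesssim\eta r^3$. Dividing the parameter space into cubes of side $c_n\varepsilon/r^3$ proves (ii).
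\end{proof}

\section{Economic coverings by cells of caps}\label{sec:caps}

Let $K$ be a convex body in $\mathbb R^n$. For a unit vector $u$ put $f_u(x)=\max_{y\in K}\ip uy-\ip ux$. The cap with normal $u$ and height $\delta>0$ is $C=K\cap\{f_u\ls\delta\}$. We set
$$g_C=f_u/\delta,\qquad C^\lambda=K\cap\{g_C\ls\lambda\}.$$
For $0<t\ls1$, the \emph{$t$-cap} with normal $u$ is the one of least height with $\mu_K(C)=t$. If $\lambda\gr1$, then $C^\lambda$ lies in a homothetic copy of $C$ with ratio $\lambda$. Also, the sections of a $t$-cap orthogonal to $u$ have area at most $n\vol_n(C)/\delta$. Therefore, for a $t$-cap and $\lambda\gr1$,
\begin{equation}\label{eq:cap-volumes}
\mu_K(C^\lambda)\ls\lambda^nt,\qquad\lambda^{-n}t\ls\mu_K(C^{1/\lambda})\ls nt/\lambda.
\end{equation}

From now on $\kappa=4(2n+3)^2$. A family of caps is a \emph{cell} if $1+g_C\ls\kappa(1+g_{C'})$ on $K$ for any two members. The \emph{hull} of a cap is $\widehat C=C^{30\kappa}$. The hull of a cell is the hull of one of its members, fixed arbitrarily; it contains $C^{29}$ for every member $C$.

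Let $E_C$ be the John ellipsoid of $C$, shrunk by the factor $1/2$ about its center, so that $\vol_n(E_C)\approx\vol_n(C)$. A family of caps is \emph{separated} if these ellipsoids are pairwise disjoint. The next lemma is a version of the usual packing argument with Macbeath regions; compare \cite{BL88} and \cite[Lemma~4.3]{AFM}.

\begin{lemma}\label{lem:packing}
Let $C_1,\ldots,C_J$ be a maximal separated subfamily of a family of caps. The family can be divided into $J$ cells, the $i$-th of which includes $C_i$ and consists of caps that meet $C_i$. The inequality defining a cell holds for them with $\kappa/4$ in place of $\kappa$.
\end{lemma}

\begin{proof}
Assign each cap $C$ to an index $i$ with $E_C\cap E_{C_i}\ne\varnothing$. It suffices to show that $E_C\cap E_{C'}\ne\varnothing$ implies $1+g_{C'}\ls(2n+3)(1+g_C)$ on $K$. Let $z$ be the center of $E_C$ and $g=g_{C'}$. As $g\gr0$ on the John ellipsoid of $C$, we have $g\gr g(z)/2$ on $E_C$ and $g\ls(n+1)g(z)$ on $C$. Since $g\ls1$ somewhere on $E_C$, this gives $g\ls2n+2$ on $C$. For $x\in K\setminus C$ choose $a\in K$ with $g_C(a)=0$. The point $x'=a+(x-a)/g_C(x)$ lies in $C$, and $g(x)\ls g_C(x)g(x')\ls(2n+2)g_C(x)$.
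\end{proof}

We say that $K$ is \emph{normalized} if $B_2^n\subseteq K\subseteq nB_2^n$. Put $\rho=t^{1/(n+1)}$. For $\Gamma\gr1$, a $t$-cap of a normalized body is \emph{$\Gamma$-regular} if its height is at most $\Gamma\rho^2$ and its diameter is at most $\Gamma\rho$. Every $t$-cap is $2n\rho^{-2}$-regular.

\begin{lemma}\label{lem:count}
Let $K$ be normalized and let $\mathcal S$ be a separated family of $t$-caps. Then:

{\rm(i)} $\#\mathcal S\lesssim t^{-\theta}$;

{\rm(ii)} the number of members that are not $\Gamma$-regular is $\lesssim t^{-\theta}\Gamma^{-1/n}$;

{\rm(iii)} the number of $\Gamma$-regular members meeting a ball of radius $r$ is $\lesssim\Gamma(\Gamma+r/\rho)^{n-1}$.

\noindent By affine invariance, {\rm(i)} holds for every convex body.
\end{lemma}

\begin{proof}
Caps of height at most $\delta$ lie within distance $\delta$ of $\partial K$, in a shell of volume $\lesssim\delta$. Hence $\mathcal S$ has $\lesssim\delta/t$ such members. The caps in (iii) lie within distance $\Gamma\rho^2$ of the boundary of the intersection of $K$ with a ball of radius $r+\Gamma\rho$. That shell has volume $\lesssim\Gamma\rho^2(r+\Gamma\rho)^{n-1}$, and division by $t$ gives (iii).

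We claim that, for $\delta\ls4n$, the number of members with height in $(\delta/2,\delta]$ and diameter at least $d\gr0$ is
\begin{equation}\label{eq:dudley}
\lesssim\frac{\delta}{\delta^{(n+1)/2}+d\,\delta^{n/2}}.
\end{equation}
Following Dudley's use of an outer parallel body~\cite{Dudley}, associate with such a cap $C$ the cap of $K+B_2^n$ with the same normal and height $2\delta$. It contains the sum of $C$ and a cap of $B_2^n$ of height $\delta$. The latter contains an ellipsoid with one semiaxis $\approx\delta$ and the others $\approx\sqrt\delta$. So the new cap has volume $\gtrsim\delta^{(n+1)/2}+d\,\delta^{n/2}$. By the shell estimate and Lemma~\ref{lem:packing}, the number of cells needed for the new caps is bounded as in \eqref{eq:dudley}. If $u,u'$ are normals in one of these cells, evaluation at $x+u'$, with $x\in K$, gives
$$1+f_u(x)/(2\delta)\ls(\kappa/4)\bigl(1+f_{u'}(x)/(2\delta)\bigr).$$
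Thus the corresponding caps of $K$ form a cell. Its hull has measure $\lesssim t$, so it has $\lesssim1$ members in $\mathcal S$. This proves the claim.

Note that $t^{-\theta}=\rho^{1-n}$. For (i), use the bound $\delta/t$ up to height $\rho^2$, and sum \eqref{eq:dudley} with $d=0$ over the larger dyadic heights. For (ii), heights at most $\Gamma^{-1/n}\rho^2$ contribute $\lesssim t^{-\theta}\Gamma^{-1/n}$, and heights above $\Gamma\rho^2$ contribute $\lesssim t^{-\theta}\Gamma^{-(n-1)/2}$. The remaining caps that are not $\Gamma$-regular have diameter above $\Gamma\rho$. They fall into $\lesssim\log(2\Gamma)$ dyadic ranges of heights, and by \eqref{eq:dudley} each range contributes $\lesssim t^{-\theta}\Gamma^{-1/2-1/n}$.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $K$ be normalized, and let $\mathcal C$ be a family of $\Gamma$-regular $t$-caps whose separated subfamilies have at most $J$ members. For $\Lambda\gr1$, the caps $C^{1/\Lambda}$, $C\in\mathcal C$, can be divided into $\lesssim J\Lambda^{n+1}$ cells. The hulls of these cells have measure $\lesssim t/\Lambda$, and every point lies in $\lesssim\Gamma^n\Lambda^{n+1}$ of them.
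\end{proposition}

\begin{proof}
Start with the cells of Lemma~\ref{lem:packing}. In the $i$-th cell the functions $g_C$ form a set of diameter at most $\kappa$ for the norm $\max_K|a|/(1+g_{C_i})$. Divide it into $\lesssim\Lambda^{n+1}$ parts of diameter at most $1/(\kappa\Lambda)$. For $g,g'$ in one part, $\Lambda|g-g'|\ls1+g'$ on $K$, and hence $1+\Lambda g\ls2(1+\Lambda g')$. So the caps $C^{1/\Lambda}$ of each part form a cell. The bound on the measures is \eqref{eq:cap-volumes}. If $x$ lies in the hull of a part of the $i$-th cell, then $C_i$ is within distance $\lesssim\Gamma\rho$ of $x$. By Lemma~\ref{lem:count}(iii) this happens for $\lesssim\Gamma^n$ indices $i$.
\end{proof}

We shall mostly take $\Lambda=\Gamma^\beta$, where $\beta=1/(2n(n+1))$. If $J\lesssim\sqrt A\,\Gamma^{-1/n}$, the proposition then gives
\begin{equation}\label{eq:graded}
\lesssim\sqrt A\,\Gamma^{-1/(2n)}\ \text{cells, with hulls of measure}\ \lesssim t\Gamma^{-\beta}\ \text{and overlap}\ \lesssim\Gamma^{n+1}.
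\end{equation}

\section{The square-root bound}\label{sec:square-root}

\begin{proof}[Proof of Theorem~$\ref{th:square-root}$]
By John's theorem we may assume that $P$ is normalized. Let $V$ be its vertex set, so that $\#V\ls2A$. Put $\alpha=\beta\theta/4$, and define $\Gamma_0$ and $t$ by
$$\#V=2A\,\Gamma_0^{-(n+3)},\qquad t^{-\theta}=\sqrt A\,\Gamma_0^{-\alpha}.$$
Then $1\ls\Gamma_0\ls\sqrt A$ and $t\ls1$. To each facet of $P$ attach the $t$-cap $C$ with the same outer normal. The facet inequality is $g_C\gr0$. We divide the facets into families, and for each family construct a polyhedron that contains $V$ and satisfies the inequalities of that family. The intersection of these polyhedra is $P$.

The first family consists of the $\Gamma_0$-regular caps with $\#(V\cap\widehat C)\ls\sqrt A/\Gamma_0$. Apply Proposition~\ref{prop:cover} with $\Lambda=1$, and then Proposition~\ref{prop:lifting} with $U=V$ and a single label. The number of inequalities is
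$$\lesssim t^{-\theta}+\sqrt A\,\Gamma_0^{-1}\log(2\Gamma_0)\lesssim\sqrt A\,\Gamma_0^{-\alpha}.$$

Put each remaining cap in the family $\mathcal C_\Gamma$, where $\Gamma$ is the least of the numbers $\Gamma_0,2\Gamma_0,4\Gamma_0,\ldots$ for which it is $\Gamma$-regular. Since $\rho^{-2}\ls A$, only values $\Gamma\lesssim A$ occur. Separated subfamilies of $\mathcal C_\Gamma$ have $\lesssim\sqrt A\,\Gamma^{-1/n}$ members. For $\Gamma>\Gamma_0$ this is Lemma~\ref{lem:count}(ii). For $\Gamma=\Gamma_0$, each hull contains more than $\sqrt A/\Gamma_0$ vertices, and by Lemma~\ref{lem:count}(iii) each vertex lies in $\lesssim\Gamma_0^n$ hulls, which gives the bound $\Gamma_0^{n+1}\#V/\sqrt A=2\sqrt A\,\Gamma_0^{-2}$.

Take the cells \eqref{eq:graded} for $\mathcal C_\Gamma$. The hull of a cell contains the vertices of all facets in that cell. If the vertices in the hull form a flat set, the cell therefore has only one facet, and we impose its inequality directly. In every other hull, \eqref{eq:density} shows that the number of vertices is
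$$\lesssim A(t\Gamma^{-\beta})^\theta+A^{1/4}\lesssim\sqrt A\,\Gamma^{-3\alpha}.$$
Applying Proposition~\ref{prop:lifting} to these cells, we see that the number of inequalities needed for $\mathcal C_\Gamma$ is
$$\lesssim\sqrt A\,\bigl(\Gamma^{-1/(2n)}+\Gamma^{-3\alpha}\log(2\Gamma)\bigr)\lesssim\sqrt A\,\Gamma^{-\alpha}.$$
Summing over $\Gamma$ and using \eqref{eq:operations}, we get $\xc(P)\lesssim\sqrt A\,\Gamma_0^{-\alpha}$. This is the assertion with $\gamma=\alpha/(n+3)$.
\end{proof}

\section{Lattice polytopes}\label{sec:lattice}

Theorems~\ref{th:andrews} and~\ref{th:square-root} already give $\xc(P)\lesssim\vol_n(P)^{\theta/2}$. To gain the factor $\sqrt{\log v}$ we group the vertices into $\lesssim v^\theta/\log v$ clusters that have few affine types, and realize all the types as faces of one polytope.

For a non-empty finite set $W\subseteq\mathbb Z^n$, let $\nu(W)$ be the volume of $\conv W$ in its affine hull, normalized so that a unimodular simplex of the induced lattice has volume $1$. Adding a lattice point never decreases $\nu$, even if the dimension increases. Put $\theta'=(n-2)/n<\theta$. If $W$ is flat and in convex position, Theorem~\ref{th:andrews} in the affine hull of $W$ gives $\#W\lesssim\nu(W)^{\theta'}$ (for a point or a segment this is trivial).

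In the next two lemmas $P$ is a full-dimensional lattice polytope with vertex set $V$ and volume $v$. For an earlier application of cap coverings to lattice polytopes, see \cite{BL98}.

\begin{lemma}\label{lem:flat}
Let $0<t\ls1$. The vertices that lie in some $t$-cap $C$ with $V\cap\widehat C$ flat can be covered by flat sets $W\subseteq V$ as follows: for each $s\in\{t,2t,4t,\ldots\}$ with $s\ls1$ we use $\lesssim s^{-\theta}$ sets, each with $\nu(W)\lesssim vs$.
\end{lemma}

\begin{proof}
Replace each such cap by the $s$-cap $C$ with the same normal, where $s$ is the largest permitted value for which $V\cap\widehat C$ is still flat. Either $2s>1$, or the vertices in the hull of the $2s$-cap form a spanning set. In both cases $V\cap\widehat C$ lies in a full-dimensional lattice polytope of volume $\lesssim vs$, so $\nu(V\cap\widehat C)\lesssim vs$. For each $s$ choose a maximal separated subfamily and use its sets $V\cap\widehat C$. Lemmas~\ref{lem:packing} and~\ref{lem:count}(i) complete the proof.
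\end{proof}

\begin{lemma}\label{lem:clusters}
For every $\tau\gr1$, the set $V$ is the union of $\lesssim(1+v/\tau)^\theta$ subsets $W$ with $\nu(W)\ls\tau$.
\end{lemma}

\begin{proof}
We use induction on the dimension; for points and segments, singletons suffice. We may assume $\nu(V)>\tau$. Choose $t=c_n\tau/v\ls1$ so small that every spanning set of lattice points in the hull of a $t$-cap has $\nu\ls\tau$. Every vertex lies in a $t$-cap. By Lemmas~\ref{lem:packing} and~\ref{lem:count}(i), the $t$-caps with $V\cap\widehat C$ spanning are covered by $\lesssim t^{-\theta}$ of their hulls. The other vertices are covered by the flat sets of Lemma~\ref{lem:flat}. The induction hypothesis divides these into $\lesssim\sum_ss^{-\theta}(s/t)^{\theta'}\lesssim t^{-\theta}$ suitable subsets.
\end{proof}

The next lemma shows that, near a point that is regular at two scales, all the functions $f_u$ have small relative oscillation.

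\begin{lemma}\label{lem:oscillation}
Let $K$ be normalized and $b\gr2$. Let $\rho_2=b^{2n+6}\rho_1<1$, $t_j=\rho_j^{n+1}$ and $\delta=c_nb^{1-n}\rho_2^2$, with $c_n>0$ sufficiently small. Suppose that $z\in\partial K$ and that all $t_1$-caps and $t_2$-caps containing $z$ are $b$-regular. Let $S$ be a $t_1$-cap whose normal $u_0$ satisfies $f_{u_0}(z)=0$. Then:

{\rm(i)} if $f_u(z)\ls\delta$, the $t_2$-cap with normal $u$ is $b$-regular and has height at least $\delta$;

{\rm(ii)} $|f_u(x)-f_u(z)|\lesssim b^{-6}(f_u(z)+\delta)$ for every unit vector $u$ and every $x\in\widehat S$.
\end{lemma}

\begin{proof}
Comparing volumes, a $b$-regular $t_2$-cap has height $\gtrsim b^{1-n}\rho_2^2$. Choose $c_n\ls1/2$ so that this height is at least $4n\delta$. Let $f_u(z)\ls\delta$. For $0\ls s\ls1$ the vector $(1-s)u_0+su$ has inner product at least $1/2$ with $z$, so its norm is at least $1/(2n)$. Its normalization $u_s$ therefore satisfies $f_{u_s}(z)\ls2n\delta$. Let $h(s)$ be the height of the $t_2$-cap with normal $u_s$. If $s=0$ or $h(s)\gr2n\delta$, this cap contains $z$, so it is $b$-regular and $h(s)\gr4n\delta$. By the continuity of $h$, this holds for all $s$, and (i) follows.

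Let $u^\perp$ be the component of $u$ orthogonal to $u_0$. For $x$ in the $t_2$-cap with normal $u_{1/2}$,
$$f_u(x)+f_{u_0}(x)=f_u(z)+\ip{u+u_0}{z-x}\ls3b\rho_2^2.$$
This cap has diameter at most $b\rho_2$ and lies in two slabs of width $3b\rho_2^2$, with normals $u$ and $u_0$. Hence $t_2\|u^\perp\|_2\lesssim(b\rho_2^2)^2(b\rho_2)^{n-2}$, that is, $\|u^\perp\|_2\lesssim b^n\rho_2$. If instead $f_u(z)>\delta$, apply this bound to the normalization of $(1-s)u_0+su$ with $s=\delta/(4f_u(z))$. We conclude that for every $u$,
$$\|u^\perp\|_2\lesssim b^n\rho_2\,(f_u(z)+\delta)/\delta.$$
Finally, for $x\in\widehat S$,
$$|f_u(x)-f_u(z)|\ls f_{u_0}(x)+\|u^\perp\|_2\|x-z\|_2\lesssim b\rho_1^2+b\rho_1\|u^\perp\|_2\lesssim b^{2n}\frac{\rho_1}{\rho_2}(f_u(z)+\delta),$$
which is (ii).
\end{proof}

We also need the counting theorem of B\'ar\'any and Vershik~\cite{BV}: for $k\gr2$ and $\tau\gr1$, the $k$-dimensional lattice polytopes in $\mathbb R^k$ of volume at most $\tau$ fall into at most $\exp(C_k\tau^{(k-1)/(k+1)})$ classes under affine automorphisms of $\mathbb Z^k$.

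\begin{proof}[Proof of Theorem~$\ref{th:lattice}$]
For the upper bound we may assume that $\vol_n(P)=v$ and that $v$ is large in terms of $n$. We normalize $P$, moving the lattice with it. Fix a sufficiently small $\varepsilon>0$, depending only on $n$. Put $b=v^\varepsilon$ and $t_1=b/v$, and define $\rho_1,\rho_2,t_2,\delta$ as in Lemma~\ref{lem:oscillation}. By \cite{BV} and Theorem~\ref{th:andrews}, we can choose $\tau$ with $\tau^\theta\approx\log v$ such that the lattice sets in convex position with $\nu\ls\tau$ have at most $b$ affine types, each with at most $b$ points. Our aim is $\xc(P)\lesssim\sqrt A$, where $A=(v/\tau)^\theta$.

\smallskip

\noindent\emph{Step 1: exceptional vertices.} Call a vertex exceptional if it lies in a $t_1$-cap or a $t_2$-cap $C$ that is not $b$-regular or for which $V\cap\widehat C$ is flat. By Lemmas~\ref{lem:packing}, \ref{lem:count}(ii) and~\ref{lem:flat}, and Theorem~\ref{th:andrews}, the number of exceptional vertices arising from the level $t_j$ is
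$$\lesssim t_j^{-\theta}b^{-1/n}(vt_j)^\theta+\sum_{s=t_j,2t_j,\ldots}s^{-\theta}(vs)^{\theta'}\lesssim v^\theta\bigl(b^{-1/n}+b^{\theta'-\theta}\bigr).$$
Let $P'$ be the convex hull of the exceptional vertices and of $n+1$ affinely independent vertices of $P$. It satisfies \eqref{eq:density} with the parameter $C_nv^\theta$. Theorem~\ref{th:square-root} gives $\xc(P')\lesssim v^{\theta/2}b^{-c_n}\lesssim\sqrt A$. By \eqref{eq:operations}, it remains to find $Q\subseteq P$ that contains all other vertices and has $\xc(Q)\lesssim\sqrt A$.

\smallskip

\noindent\emph{Step 2: clusters.} For each non-exceptional vertex $z$ choose a $t_1$-cap $S_z$ whose normal is an outer norm of $P$ at $z$. Let $\{S_z:z\in Z\}$ be a maximal separated subfamily. The sets $V\cap\widehat S_z$, $z\in Z$, cover the non-exceptional vertices. Each is spanning and has $\nu\lesssim vt_1=b$. By Lemma~\ref{lem:clusters}, each is the union of $q\approx(b/\tau)^\theta$ non-empty \emph{clusters} $W_{z,1},\ldots,W_{z,q}$ with $\nu\ls\tau$, repetitions being allowed.

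Number the affine types by positive integers $\pi\ls b$. Taking coordinates relative to a simplex of maximal volume, we obtain for each type a model $W_\pi\subseteq[-1,1]^n$ with this property: every cluster of type $\pi$ equals $T(W_\pi)$ for an affine map $T$ that sends $0,e_1,\ldots,e_n$ to points of the cluster. (For a flat type, $T$ ignores the unused coordinates.) Put $s_\pi=\pi/b$ and
$$\mathcal W=\conv\bigcup_\pi W_\pi\times\{(s_\pi,s_\pi^2)\}\subseteq[-1,1]^{n+2}.$$
This polytope has at most $b^2$ vertices. For the cluster $W_{z,j}=T(W_\pi)$ define an affine map from $\mathbb R^{n+2}$ to $\mathbb R^{n+1}$ by
$$T_{z,j}(y,s,s')=\bigl(Ty,\ s'-2s_\pi s+s_\pi^2\bigr).$$
Fix a simplex $\Sigma\supseteq[-1,1]^{n+2}$, depending only on $n$, with vertices $\sigma_0,\ldots,\sigma_{n+2}$. We call the points $T_{z,j}\sigma_k$ the \emph{corners} of $z$, and let $U$ be the family of all corners.

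For a unit vector $u$ put $F_u(x,w)=f_u(x)+b^{-2}\delta w$. If $(x,w)\in T_{z,j}\Sigma$, then $|w|\lesssim1$, and $x$ is an affine combination of $n+1$ points of $\widehat S_z$ with bounded coefficients. Since $b$ is large, Lemma~\ref{lem:oscillation}(ii) gives
\begin{equation}\label{eq:corners}
|f_u(x)-f_u(z)|\ls b^{-5}(f_u(z)+\delta),\qquad|F_u(x,w)-f_u(z)|\ls\tfrac1{20}(f_u(z)+\delta).
\end{equation}
We claim that
\begin{equation}\label{eq:valid}
F_u\gr0\quad\text{on }T_{z,j}\mathcal W.
\end{equation}
A vertex of $\mathcal W$ of the same type as $W_{z,j}$ is mapped into $V\times\{0\}$. Any other vertex is mapped to a point with $w\gr b^{-2}$, where $F_u\gr-b^{-5}\delta+b^{-4}\delta\gr0$. This proves \eqref{eq:valid}.

\smallskip

\noindent\emph{Step 3: cells.} Let $t=(\tau/v)^{1/2}$, so that $t^{-\theta}=\sqrt A$. Attach to each facet of $P$ its $t$-cap. Put this cap in the family $\mathcal C_\Gamma$, where $\Gamma$ is the least of $1,2,4,\ldots$ for which it is $\Gamma$-regular. Only values $\Gamma\lesssim t^{-2/(n+1)}$ occur. Lemma~\ref{lem:count} allows us to take the cells \eqref{eq:graded} for each $\mathcal C_\Gamma$.

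For a facet normal $u$, write $C_u$ for its cap after the contraction by $\Lambda=\Gamma^\beta$, and $\delta_u$ for the height of $C_u$. By \eqref{eq:cap-volumes},
\begin{equation}\label{eq:large-cap}
\mu_P(C_u)\gr t\Gamma^{-n\beta}\gr v^{-2/3}>t_2.
\end{equation}
Call $u$ \emph{active} if $f_u(z)\ls\delta$ for some $z\in Z$. For active $u$, Lemma~\ref{lem:oscillation}(i) and \eqref{eq:large-cap} give $\delta_u\gr\delta$. So $\delta\ls\max\{\delta_u,f_u(z)\}$ for all facet normals $u$ and all $z\in Z$.

It follows from Lemma~\ref{lem:oscillation}(ii) that if $z\in Z$ lies in the hull $\widehat C_u$ of a cell, then $S_z\subseteq C_u^{60\kappa}$. The caps $S_z$ in question form a separated family of caps of the convex body $C_u^{60\kappa}$. By Lemma~\ref{lem:count}(i) for that body, the hull of a cell of $\mathcal C_\Gamma$ contains at most
$$D_\Gamma=C_n(t\Gamma^{-\beta}/t_1)^\theta$$
points of $Z$.

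\smallskip

\noindent\emph{Step 4: labels.} Put $\chi=\lceil b^{n(2n+7)}\rceil$. By Lemma~\ref{lem:count}(iii), a ball of radius $b\rho_2$ contains $\lesssim b^{1+(n-1)(2n+7)}$ points of $Z$, and hence at most $\chi/2$. Color the points of $Z$ one at a time with $\chi$ colors, choosing uniformly among the colors not yet used within distance $b\rho_2$.

Any $k$ specified points all receive a specified color with probability at most $(2/\chi)^k$. Thus a given color occurs at least $k=\lceil12D_\Gamma/\chi\rceil$ times in a given hull with probability at most $(2eD_\Gamma/(k\chi))^k\ls2^{-k}$. By \eqref{eq:large-cap}, $D_\Gamma/\chi\gr v^{\theta/4}$ if $\varepsilon$ is small. The numbers of hulls and colors are polynomial in $v$, so we can fix a coloring in which each color occurs at most $12D_\Gamma/\chi$ times in each hull.

If $z$ has color $a$, give the corner $T_{z,j}\sigma_k$ the label $(a,j,k)$.

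\smallskip

\noindent\emph{Step 5: the formulation.} For each facet normal $u$ define an affine function on $\mathbb R^{n+1}$ by
$$G_u=(F_u-\delta/4)/\delta_u\quad\text{if $u$ is active},\qquad G_u(x,w)=f_u(x)/\delta_u\quad\text{otherwise}.$$
By \eqref{eq:corners}, at every corner of $z$,
$$\tfrac12\bigl(1+g_{C_u}(z)\bigr)\ls1+G_u\ls\tfrac32\bigl(1+g_{C_u}(z)\bigr).$$
Hence the functions $G_u$ of one cell satisfy the hypothesis of Proposition~\ref{prop:lifting} with constant $3\kappa$. Moreover, if $G_u<9$ at a corner of $z$, then $z$ lies in the hull of that cell.

Fix $\Gamma$ and apply Proposition~\ref{prop:lifting} to $U$ and the cells of $\mathcal C_\Gamma$, with $D_c=12D_\Gamma/\chi$ and $M\lesssim\Gamma^{n+1}$. Note that
$$\sum_cD_c\lesssim qD_\Gamma\lesssim(b/\tau)^\theta(vt\Gamma^{-\beta}/b)^\theta=\sqrt A\,\Gamma^{-\beta\theta}.$$
To the resulting system in $(x,w,\lambda)$ add the equation $w=0$ and, for each color $a$ in use and each $j$, the condition
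\begin{equation}\label{eq:pattern}
\sum_k\lambda_{a,j,k}(\sigma_k,1)\in\operatorname{cone}(\mathcal W\times\{1\}).
\end{equation}
Each such condition costs at most $b^2$ inequalities. Let $Q_\Gamma$ be the projection to $x$, and let $Q=\bigcap_\Gamma Q_\Gamma$. There are $\lesssim\log v$ values of $\Gamma$, so for small $\varepsilon$,
$$\xc(Q)\lesssim\sum_\Gamma\Bigl(\sqrt A\,\Gamma^{-1/(2n)}+\sqrt A\,\Gamma^{-\beta\theta}\log(2\Gamma)+\chi qb^2\Bigr)\lesssim\sqrt A.$$

If $x\in W_{z,j}$, then $(x,0)=T_{z,j}y$ for some $y\in\mathcal W$. Average the lifts of the corners $T_{z,j}\sigma_k$, with the barycentric coordinates of $y$ in $\Sigma$ as weights. The result satisfies all the constraints. Thus $Q$ contains every non-exceptional vertex.

\smallskip

\noindent\emph{Step 6: $Q\subseteq P$.} Let $u$ be a facet normal belonging to $\mathcal C_\Gamma$, and let $(x,0,\lambda)$ solve the system for $Q_\Gamma$. If $u$ is not active, then $G_u\gr0$ on $U$ by \eqref{eq:corners}, and \eqref{eq:sound} gives $f_u(x)\gr0$.

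Let $u$ be active. If $F_u<\delta/4$ at a corner of $z$, then $f_u(z)<\delta$ by \eqref{eq:corners}. By Lemma~\ref{lem:oscillation}(i), all such $z$ lie in a cap of diameter at most $b\rho_2$, so they have different colors. Therefore each label is carried by at most one corner with $G_u<0$. Since $\sum_c\lambda_c=1$, inequality \eqref{eq:sound} becomes
$$f_u(x)=F_u(x,0)\gr\sum_c\lambda_cm_c,\qquad m_c=\min\Bigl\{\delta/4,\ \min_{U^c}F_u\Bigr\}.$$
It suffices to show that $\sum_k\lambda_{a,j,k}m_{a,j,k}\gr0$ for each pair $(a,j)$. This is clear unless $F_u(T_{z,j}\sigma_k)<0$ for some $k$ and some $z$ of color $a$. In that case \eqref{eq:corners} gives $f_u(z)<\delta/19$, and then $F_u<\delta/4$ at all corners of $z$. Consequently $m_{a,j,k}=F_u(T_{z,j}\sigma_k)$ for every $k$, and the sum is non-negative by \eqref{eq:pattern} and \eqref{eq:valid}. This completes the proof of the upper bound.

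\smallskip

For the lower bound we may again assume that $v$ is large. Choose an integer $m\approx v^{1/(n+1)}$ with $nm^{n+1}\ls v$. Consider the convex hulls of those subsets of
$$\bigl\{(k,\|k\|_2^2):k\in\{0,\ldots,m\}^{n-1}\bigr\}$$
that contain a fixed set of $n+1$ affinely independent points. These are $2^{(m+1)^{n-1}-n-1}$ lattice polytopes of volume at most $v$, all in a ball of radius $\lesssim m^2$. The affine function $x_n-2\ip k{x'}+\|k\|_2^2$ of $(x',x_n)$ vanishes at $(k,\|k\|_2^2)$ and is at least $1$ at the other points. So the mutual Hausdorff distances are $\gtrsim1/m$. Let $r\ls(m+1)^{n-1}$ be the largest extension complexity among these polytopes. After rescaling, Lemma~\ref{lem:lower}(ii) gives $m^{n-1}\lesssim r^2\log m$. Hence $r\gtrsim\sqrt{v^\theta/\log v}$.
\end{proof}

\section{Random polytopes}\label{sec:random}

Here the role of Theorem~\ref{th:andrews} is played by a theorem of B\'ar\'any~\cite{Barany}: the probability that $k$ independent uniform points in an $n$-dimensional convex body are in convex position is at most
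\begin{equation}\label{eq:convex-position}
\bigl(C_nk^{-2/(n-1)}\bigr)^k.
\end{equation}
We need it only for simplices. As in the wet-part estimate of \cite{Pafis-caps}, we pass to log-concave measures through the level sets of the density.

\begin{proof}[Proof of Theorem~$\ref{th:random}$]
We may assume that $N$ is large in terms of $n$. After an affine change of variables, the upper-semicontinuous density $f$ of $\mu$ satisfies $\max f=f(0)=1$. For $j\gr1$ put
$$L_j=\{f\gr e^{-j}\},\qquad S_j=\{e^{-j}<f\ls e^{1-j}\}.$$
Then $\vol_n(L_1)\ls e$, and log-concavity gives $L_j\subseteq jL_1$. So $\vol_n(L_j)\ls ej^n$ and $\mu(S_j)\ls e^{2-j}j^n$. With probability at least $1-1/(2N)$, all sample points lie in the layers $S_j$ with $j\ls j_*=\lceil4\log N\rceil$.

We claim that, with probability at least $1-1/(2N)$, for all $j\ls j_*$ every spanning set $W\subseteq S_j$ of sample points in convex position satisfies
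\begin{equation}\label{eq:random-density}
\#W\lesssim\bigl(Ne^{-j}\vol_n(\conv W)\bigr)^\theta+\log N.
\end{equation}
Let $\Delta$ be a simplex of maximal volume with vertices in $W$. Then $W$ lies in the simplex $\Delta^*$ on which all barycentric coordinates with respect to $\Delta$ are at most $1$, and $\vol_n(\Delta^*)=n^n\vol_n(\Delta)$. Now fix $j$ and condition on any $n+1$ of the sample points, with convex hull $\Delta$. By \eqref{eq:convex-position}, the probability that $S_j\cap\Delta^*$ contains $k$ further sample points in convex position is at most
$$\binom Nk\bigl(e^{1-j}\vol_n(\Delta^*)\bigr)^k\bigl(C_nk^{-2/(n-1)}\bigr)^k\ls\bigl(C_n'Ne^{-j}\vol_n(\Delta)k^{-1/\theta}\bigr)^k.$$
For $k=\lceil(eC_n'Ne^{-j}\vol_n(\Delta))^\theta+(n+3)\log N\rceil$ this is at most $N^{-n-3}$. A union bound over at most $j_*N^{n+1}$ choices proves the claim.

Assume that both events hold, and let $V_j$ be the set of vertices of $P_N$ in $S_j$. Almost surely, either $\#V_j\ls n$ or $V_j$ is spanning. In the second case, since $\conv V_j\subseteq L_j$, inequality \eqref{eq:random-density} shows that $\conv V_j$ satisfies \eqref{eq:density} with a parameter
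$$A_j\approx(Ne^{-j}j^n)^\theta+(\log N)^4.$$
Theorem~\ref{th:square-root} and \eqref{eq:operations} now give
\begin{equation}\label{eq:random-final}
f_0(P_N)\lesssim\sum_{j\ls j_*}A_j\lesssim N^\theta,\qquad\xc(P_N)\lesssim f_0(P_N)^\gamma\sum_{j\ls j_*}A_j^{1/2-\gamma}\lesssim N^{\theta/2}\left(\frac{f_0(P_N)}{N^\theta}\right)^\gamma.
\end{equation}
This proves the first assertion.

We always have $\xc(P_N)\ls f_0(P_N)\ls N$, so the excluded event contributes at most $1$ to either expectation. The upper bound in \eqref{eq:random-mean} follows from \eqref{eq:random-final}, Jensen's inequality and $\omega\gr N^{-\theta}$. For the lower bound, the coordinates of the sample points are almost surely algebraically independent. By Lemma~\ref{lem:lower}(i) and the first part of \eqref{eq:random-final},
$$\mathbb E\xc(P_N)\gtrsim\mathbb E\sqrt{f_0(P_N)}\gtrsim N^{-\theta/2}\bigl(\mathbb Ef_0(P_N)-1\bigr)\gtrsim\omega N^{\theta/2}.$$
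This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:body}$]
Sch\"utt~\cite{Schutt} proved that, for every convex body $K$ of volume $1$, the quantity $N^{2/(n+1)}\,\mathbb E\vol_n(K\setminus P_N)$ converges to the affine surface area of $K$ times a positive constant depending only on $n$. By Efron's identity $\mathbb Ef_0(P_N)=N\,\mathbb E\vol_n(K\setminus P_{N-1})$, the number $\omega$ has the same limit. Now apply \eqref{eq:random-mean}.
\end{proof}

\begin{remark}\rm
When $\omega\to0$, the two sides of \eqref{eq:random-mean} have different orders. We do not know whether $\mathbb E\xc(P_N)\approx\sqrt{Nw_\mu(1/N)}$ holds for every log-concave probability measure.
\end{remark}

\footnotesize
\medskip

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 52B20, 52A22; Secondary 52B05, 52C17, 60D05, 90C05.

\smallskip

\noindent\textbf{Keywords.} Extension complexity, lattice polytopes, Andrews' theorem, random polytopes, log-concave measures, economic cap coverings.

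\end{document}
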